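\documentclass[10pt,a4paper]{article}

\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\title{Unconditionally solvable, energy-exact discretization of arbitrary order
for maximal monotone port-Hamiltonian descriptor systems with strongly convex energy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\R}{\mathbb{R}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\bmat}[1]{\begin{bmatrix}#1\end{bmatrix}}
\newcommand{\td}{\,\mathrm{d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Gc}{G^{\mathrm c}}
\newcommand{\Gp}{G^{\mathrm p}}
\newcommand{\rel}[2]{H(#1\,|\,#2)}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

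\maketitle

\begin{abstract}
Gauss-Legendre collocation has an exact discrete power balance on port-Hamiltonian descriptor systems with quadratic Hamiltonian.
For every number $s$ of stages, we extend it to a scheme whose solutions satisfy the same balance for general Hamiltonians.
The main results concern systems whose Hamiltonian is strongly convex in the differential variables and whose efforts and flows are coupled by a maximal monotone relation.
For them, a step exists, and its differential variables are unique, for every step size and every initial value.
If the Hessians of the storage elements are also bounded and Lipschitz continuous, these variables converge with order $s$ to those of any solution that is smooth in time.
The constants and the step size restriction in this estimate depend only on $s$, the time horizon, the Hessian bounds and the time derivatives of the solution.
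They do not depend on stiffness or dimension, and no regularity or index assumption is made on the system.
The uniform order $s$ is sharp for the scheme, and the order is $2s$ on each fixed smooth semi-explicit system of index at most one.
An example shows that, for even $s$, energy-preserving collocation is not unconditionally uniquely solvable in this class.
\end{abstract}

\section{Introduction}

Port-Hamiltonian (pH) models describe a physical network through the energy that its components store, exchange and dissipate.
Assembling a network introduces algebraic constraints and leads to port-Hamiltonian descriptor systems (pHDAEs).
These are typically large and stiff, and their index may change with the parameters or in time.
A time discretization should retain the power balance of such a model.
It should also be well defined and accurate for step sizes that are chosen according to the solution, however fast the unresolved modes may be.

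Mehrmann and Morandin \cite{MehM19}, extending \cite{KotL19}, proved that Gauss-Legendre collocation has an exact discrete power balance for pHDAEs with quadratic Hamiltonian.
Their result concerns solutions of the stage equations and does not assert that these exist or converge.
For non-quadratic Hamiltonians, exact balances of arbitrary order are provided by energy-preserving collocation \cite{Hai10,CohH11,CelH17} and by Petrov-Galerkin methods \cite{EggHS21,Mor24,GieKT24,AndF24}, of which \cite{EggHS21,Mor24} cover some descriptor systems.
Discrete gradient methods for pHDAEs are developed in \cite{KinMS25}, following \cite{Sch23}.
Recent contributions include fourth-order discrete gradient methods for dissipative ordinary differential equations \cite{LauMMS26} and auxiliary variable schemes of first and second order for pHDAEs of index one \cite{ShaBS26}.

Much less is known about solvability and convergence.
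In the positive definite quadratic case one can use the classical theory of Gauss methods for monotone differential equations, which gives unique solvability for all step sizes and error bounds independent of stiffness \cite{CroHS83,FraSU85}, \cite[Sections IV.14--15]{HaiW96}.
For non-quadratic energies, solvability for all step sizes is known for discrete gradient methods with one stage applied to gradient flows \cite{EhrRRS18}.
The usual argument at higher order is a contraction estimate, which restricts the step size by the Lipschitz constant of the vector field \cite{MiyB16}.
In \cite{GieKT24}, well-posedness, error estimates and descriptor systems are explicitly left open.

In this paper we construct, for every $s\ge1$, an $s$-stage scheme with the following properties.
\begin{enumerate}
\item Its solutions satisfy the discrete power balance of \cite{MehM19} for every time-independent Hamiltonian in $C^1(\R^n)$ and every flow matrix. For quadratic Hamiltonians it is the Gauss-Legendre method (Theorem~\ref{thm:pbe}).
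\item If the Hamiltonian is $C^2$ and strongly convex in the storage variables, the other variables are algebraic, and the system is maximal monotone, then a step exists for every step size and every initial value, and its storage variables are unique (Theorem~\ref{thm:solv}).
\item For monotone systems with strongly convex storage elements whose Hessians are bounded and Lipschitz continuous, the storage variables of smooth solutions are approximated with order $s$. The estimate is uniform in the coefficients and in the number of elements, and it needs no index assumption (Theorem~\ref{thm:conv}).
\item On a fixed smooth semi-explicit system of index at most one with invertible Hessian, the order is $2s$ (Theorem~\ref{thm:super}).
\end{enumerate}
The first and the last property are obtained by known techniques.
The second and the third are the main contribution.
To our knowledge, neither was available on this class for a scheme of order greater than two with an exact power balance.
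The new tool is a discrete gradient with $s$ stages that is both accurate to high order and globally strongly monotone in the stage increments.

Section~\ref{sec:systems} fixes the class of systems.
Section~\ref{sec:disc} contains the scheme and the four theorems.
Section~\ref{sec:ex} treats three electrical circuits, which illustrate the uniform estimate, its sharpness, and the loss of uniqueness for energy-preserving collocation.

\section{Port-Hamiltonian descriptor systems}\label{sec:systems}

\subsection{Formulation}

We use the definition of \cite{MehM19} with a time-independent Hamiltonian. The Euclidean norm is denoted by $|\cdot|$.

\begin{definition}[pHDAE]
Let $\mc X\subseteq\R^n$ and $\mc H\in C^1(\R^n)$.
A \emph{pHDAE} with Hamiltonian $\mc H$ is a system
\begin{subequations}\label{eq:pHDAE}
\begin{align}
E\dot x&=(J-R)z+(B-P)u,\label{eq:state}\\
y&=(B+P)^Tz+(S-N)u,
\end{align}
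\end{subequations}
where $E\in\R^{\ell,n}$, $z\in\R^\ell$, $J,R\in\R^{\ell,\ell}$, $B,P\in\R^{\ell,m}$ and $S,N\in\R^{m,m}$ are functions of $(t,x)\in[0,T]\times\mc X$ such that
\[
\Gamma:=\bmat{J&B\\-B^T&N}=-\Gamma^T,\qquad
W:=\bmat{R&P\\P^T&S}=W^T\ge0,\qquad
E^Tz=\nabla\mc H .
\]
\end{definition}

An input $u=u(t,x)$ is fixed throughout.
We call $(x,\dot x)\in\mc X\times\R^n$ a \emph{feasible pair} at time $t$ if it satisfies \eqref{eq:state} at that time; it need not lie on a solution.
Since \eqref{eq:pHDAE} reads $(E\dot x,-y)=(\Gamma-W)(z,u)$, every feasible pair satisfies the power balance
\begin{equation}\label{eq:pbe}
\nabla\mc H(x)^T\dot x=y^Tu-\bmat{z\\u}^TW\bmat{z\\u}.
\end{equation}

We split the state as $x=(q,\zeta)$, with $q=(q^1,\dots,q^K)$ and $q^\nu\in\R^{n_\nu}$, in such a way that
\begin{equation}\label{eq:split}
\mc H(x)=H(q)+a^T\zeta,\qquad H(q)=\sum_{\nu=1}^KH_\nu(q^\nu),
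\end{equation}
for a constant vector $a$.
The $H_\nu$ are the \emph{storage elements}, and $q$ collects the \emph{storage variables}.
Such a splitting always exists, since one may take $K=1$ and $q=x$.
In a network model $a=0$, and $\zeta$ contains the algebraic variables.
The term $a^T\zeta$ is allowed so that every quadratic Hamiltonian has, in suitable orthonormal coordinates and up to a constant, the form \eqref{eq:split} with invertible $\nabla^2H$.

We say that the storage is \emph{strongly convex} if
\begin{equation}\label{eq:convex}
H_\nu\in C^2(\R^{n_\nu}),\qquad\nabla^2H_\nu\ge I,\qquad\nu=1,\dots,K.
\end{equation}
Any other positive lower bounds are reduced to these by rescaling each $q^\nu$.
Under \eqref{eq:convex}, the map $\nabla H$ is bijective and $|\nabla H(q)-\nabla H(q')|\ge|q-q'|$.

\subsection{Monotonicity}

A subset $\mc A$ of the product of a Euclidean space with itself is \emph{monotone} if $\ip{e-e'}{f-f'}\ge0$ for all $(e,f),(e',f')\in\mc A$.
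It is \emph{maximal monotone} if it has no proper monotone extension.
We identify such sets with set-valued maps and use two standard facts \cite{BauC17}.
\begin{itemize}
\item[(M1)] A monotone $\mc A$ is maximal if and only if $I+\mc A$ is onto. In this case $(I+\vartheta\mc A)^{-1}$ is everywhere defined and nonexpansive for every $\vartheta>0$.
\item[(M2)] If $\mc A$ is maximal monotone and $G$ is everywhere defined, continuous and strongly monotone, then $0\in G(w)+\mc A(w)$ has a solution.
\end{itemize}

\begin{definition}[monotone pHDAE]
The pHDAE is \emph{(maximal) monotone} if, for every $t$, the relation
\[
\mc A_t:=\{(\nabla H(q),-\dot q):\ (x,\dot x)\text{ is feasible at time }t\}
\]
between storage efforts and storage flows is (maximal) monotone.
\end{definition}

The description of pH systems through monotone relations is developed in \cite{CamS23}.
It is a condition on the interconnection and on the resistive elements.
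For non-quadratic $H$, it does not make the flow contractive.
The following criteria require neither $\ell=n$ nor any constant rank assumption on $J$ and $R$.

\begin{proposition}\label{prop:class}
\begin{enumerate}
\item[(i)] Let $E$ be constant, let $J,B,P,u$ depend only on $t$, and let $Rz=\psi(t,z)$ with $\psi(t,\cdot)$ monotone. Then the pHDAE is monotone.
\item[(ii)] Assume in addition that $R$ depends only on $t$, that $E=\bmat{E_1&0}$ according to $x=(q,\zeta)$, and that $z(t,\cdot)$ maps onto $\R^\ell$. If a feasible pair exists at each time, then the pHDAE is maximal monotone.
\item[(iii)] A monotone pHDAE with strongly convex storage is maximal monotone if the implicit Euler method is solvable, in the following sense: for each $t$ there is $h>0$ such that, for every $p$, some feasible pair at time $t$ satisfies $q=p+h\dot q$.
\end{enumerate}
\end{proposition}
\begin{proof}
(i) For two feasible pairs at the same time,
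\begin{equation}\label{eq:gap}
(\nabla H(q)-\nabla H(q'))^T(\dot q-\dot q')=(z-z')^TE(\dot x-\dot x')=-(z-z')^T(\psi(t,z)-\psi(t,z'))\le0 .
\end{equation}

(ii) Here $\mc A_t$ is a translate of the subspace $\{(E_1^T\xi,-v):E_1v=(J-R)\xi\}$.
By (M1), it suffices to find for each $b$ an element of this subspace with $E_1^T\xi-v=b$, that is, to solve
\[
(E_1E_1^T+R-J)\xi=E_1b .
\]
A vector $\xi'$ in the kernel of the transposed matrix satisfies $|E_1^T\xi'|^2+\xi'^TR\xi'=0$, so it is orthogonal to $E_1b$. Hence the system is solvable.

(iii) Suppose that $\mc A_t\cup\{(e,f)\}$ is monotone.
Write $e=\nabla H(q_*)$ and take a feasible pair with $q=q_*+hf+h\dot q$. Then
\[
0\le h(e-\nabla H(q))^T(f+\dot q)=(\nabla H(q_*)-\nabla H(q))^T(q-q_*)\le-|q-q_*|^2 .
\]
Thus $q=q_*$ and $f=-\dot q$, so $(e,f)\in\mc A_t$.
\end{proof}

\section{Time discretization}\label{sec:disc}

Let $0<\gamma_1<\dots<\gamma_s<1$ be the Gauss-Legendre nodes, let $\ell_i$ be their Lagrange polynomials, and put $\beta_i=\int_0^1\ell_i>0$ and $\alpha_{ij}=\int_0^{\gamma_i}\ell_j$.
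Gaussian quadrature is exact up to degree $2s-1$, so
\begin{equation}\label{eq:repro}
\frac1{\beta_i}\int_0^1\ell_i(\tau)f(\tau)\td\tau=f(\gamma_i)\qquad\text{for all polynomials $f$ of degree at most }s.
\end{equation}
For $s$-tuples of vectors $v=(v_1,\dots,v_s)$ and $w=(w_1,\dots,w_s)$ we use two inner products,
\[
(v,w)_\beta:=\sum_{i=1}^s\beta_iv_i^Tw_i,\qquad
\ip vw:=\sum_{i=1}^s\frac{\beta_i}{\gamma_i}v_i^Tw_i,\qquad\|v\|:=\ip vv^{1/2}.
\]
The first one measures power, and the second one is used for solvability. Note that $|(v,w)_\beta|\le\|v\|\,\|w\|$.

\subsection{Discrete gradients with several stages}

Let $\phi=(\phi_1,\dots,\phi_s)$ consist of absolutely continuous functions on $[0,1]$ with $\phi_j(0)=0$ and $\phi_j(1)=\beta_j$.
For a $C^1$ function $F$, a point $p$ and a tuple of increments $w$, define
\begin{equation}\label{eq:path}
G^\phi_i(p,w):=\frac1{\beta_i}\int_0^1\phi_i'(\tau)\,\nabla F\Big(p+\sum_{j=1}^s\phi_j(\tau)w_j\Big)\td\tau,\qquad i=1,\dots,s.
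\end{equation}
Then $G^\phi_i(p,0)=\nabla F(p)$, and integration of $\nabla F$ along the path gives the chain rule
\begin{equation}\label{eq:chain}
(G^\phi(p,w),w)_\beta=F\Big(p+\sum_j\beta_jw_j\Big)-F(p).
\end{equation}
We need two choices, the \emph{collocation path} and the \emph{power path}:
\[
\phi^{\mathrm c}_j(\tau):=\int_0^\tau\ell_j,\qquad\phi^{\mathrm p}_j(\tau):=\beta_j\tau^{\gamma_j}.
\]
The corresponding maps are denoted by $\Gc$ and $\Gp$.
The map $\Gc$ underlies the methods of \cite{Hai10,CohH11,GieKT24}; it is accurate, but in general not monotone.
Integrals along power paths are known in cooperative game theory, where they define weighted values \cite{Owe72,HarM97}.
The map $\Gp$ is inaccurate, but we will see that it is monotone for every convex $F$.

Fix $M\ge1$, depending only on $s$, such that for both paths, all tuples $v$ and all continuous vector functions $f$,
\begin{equation}\label{eq:M}
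\max_\tau\Big|\sum_j\phi_j(\tau)v_j\Big|\le M\|v\|,\qquad
\Big\|\Big(\frac1{\beta_i}\int_0^1\phi_i'f\Big)_{i=1}^s\Big\|\le M\max_\tau|f(\tau)| .
\end{equation}
Let $A^\phi$ be the matrix with entries $\beta_i^{-1}\int_0^1\phi_i'\phi_j$, acting on tuples by $(A^\phi v)_i=\sum_jA^\phi_{ij}v_j$.
It equals $D_wG^\phi$ when $\nabla^2F=I$. By \eqref{eq:repro}, $A^{\mathrm c}=(\alpha_{ij})$.

\begin{lemma}\label{lem:sigma}
There is $\sigma\in(0,1]$, depending only on $s$, such that $\ip{A^\phi v}v\ge\sigma\|v\|^2$ for both paths and all $v$.
Furthermore, if $F\in C^2$ and $\nabla^2F\ge I$, then $\ip{D_w\Gp(p,w)v}v\ge\sigma\|v\|^2$ for all $p,w,v$.
\end{lemma}
\begin{proof}
For $A^{\mathrm c}$ this is a form of the classical diagonal stability of Gauss methods \cite[Section IV.14]{HaiW96}.
Write $\sum_j\phi_j^{\mathrm c}(\tau)v_j=\tau f(\tau)$, where $f$ has degree at most $s-1$.
Then $v_i=(\tau f)'(\gamma_i)$ and $(A^{\mathrm c}v)_i=\gamma_if(\gamma_i)$. By exactness of the quadrature,
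\[
\ip{A^{\mathrm c}v}v=\int_0^1f^T(\tau f)'\td\tau=\frac12\int_0^1|f|^2\td\tau+\frac12|f(1)|^2,
\]
which is positive for $v\ne0$.

For the power path put $V(\tau)=\sum_j\beta_j\tau^{\gamma_j}v_j$. Since $(\phi_i^{\mathrm p})'/\gamma_i=\phi_i^{\mathrm p}/\tau$,
\[
\ip{D_w\Gp(p,w)v}v=\int_0^1V^T\,\nabla^2F\Big(p+\sum_j\phi^{\mathrm p}_jw_j\Big)V\,\frac{\mathrm d\tau}\tau
\ge\int_0^1|V|^2\frac{\mathrm d\tau}\tau=\ip{A^{\mathrm p}v}v .
\]
This is positive for $v\neq0$, because the functions $\tau^{\gamma_j}$ are linearly independent.
Both forms $\ip{A^\phi v}v$ are sums over the coordinates of the vectors $v_j$, so $\sigma$ does not depend on the dimension.
\end{proof}

The two maps are thus monotone in the \emph{same} inner product, $\Gc$ for small increments and $\Gp$ everywhere.
We pass from one to the other slowly, on a logarithmic scale.
Put $\eta:=\sigma/(8M^2)$.
Since $\int_0^1\mathrm d\varrho/\varrho$ diverges, we can fix $\varrho_0\in(0,1)$ and a $C^1$ function $\chi:[0,\infty)\to[0,1]$, both depending only on $s$, with
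\[
\chi=1\text{ on }[0,\varrho_0],\qquad\chi=0\text{ on }[1,\infty),\qquad\varrho\,|\chi'(\varrho)|\le\eta .
\]

\begin{definition}[blended discrete gradient]\label{def:G}
Let $F\in C^2$ with $\nabla^2F\ge I$. Given $p$, put $Q=\nabla^2F(p)$, and let $r=r(p)\in(0,\infty]$ be the largest number such that
\begin{equation}\label{eq:radius}
(1-\eta)Q\le\nabla^2F(p+\xi)\le(1+\eta)Q\qquad\text{whenever }|Q^{1/2}\xi|\le Mr .
\end{equation}
With $Q^{1/2}w=(Q^{1/2}w_j)_j$, we define
\begin{equation}\label{eq:blend}
\lambda(p,w):=\chi\big(\|Q^{1/2}w\|/r\big),\qquad G:=\lambda\Gc+(1-\lambda)\Gp .
\end{equation}
For every other $F\in C^1$ we set $\lambda:=1$ and $G:=\Gc$.
\end{definition}

The map $G$ inherits the chain rule \eqref{eq:chain}. If $F$ is quadratic, then $\lambda=1$.
If $\nabla^2F\ge I$, then $r$ is bounded away from zero on bounded sets, by uniform continuity of $\nabla^2F$.
If moreover $\nabla^2F$ has Lipschitz constant $L$ in the spectral norm, then
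\begin{equation}\label{eq:rlow}
r(p)\ge\eta/(ML)\qquad\text{for all }p.
\end{equation}
In this case the explicit value $r=\eta/(ML)$ can be used instead, with no change in the proofs.

\begin{lemma}\label{lem:mono}
Let $F\in C^2$ and $\nabla^2F\ge I$. Then $G(p,\cdot)$ is $C^1$ and
\begin{equation}\label{eq:mono}
\ip{G(p,w)-G(p,w')}{w-w'}\ge\frac\sigma2\|w-w'\|^2\qquad\text{for all }p,w,w'.
\end{equation}
If also $\nabla^2F\le\kappa I$, then $G(p,\cdot)$ has Lipschitz constant $2M^2\kappa$.
\end{lemma}
\begin{proof}
The function $\lambda(p,\cdot)$ is $C^1$, since it is constant near $w=0$. It therefore suffices to estimate
\begin{equation}\label{eq:DG}
D_wG\,v=\lambda D_w\Gc v+(1-\lambda)D_w\Gp v+(D_w\lambda\,v)(\Gc-\Gp).
\end{equation}
If $\|Q^{1/2}w\|\ge r$, then $\lambda$ and $D_w\lambda$ vanish.
Lemma~\ref{lem:sigma} gives $\ip{D_wG\,v}v\ge\sigma\|v\|^2$, and \eqref{eq:M} gives $\|D_wG\|\le M^2\kappa$.

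Now let $\|Q^{1/2}w\|<r$, and assume first that $Q=I$.
By \eqref{eq:M} and \eqref{eq:radius}, the Hessian differs from $I$ by at most $\eta$ along both paths. Hence
\[
\|D_wG^\phi-A^\phi\|\le\eta M^2,\qquad\|D_wG^\phi\|\le(1+\eta)M^2 .
\]
These bounds hold on the whole segment from $0$ to $w$, and $\Gc(p,0)=\Gp(p,0)$.
Thus $\|\Gc-\Gp\|\le2(1+\eta)M^2\|w\|$.
For $w\ne0$ we have $|D_w\lambda\,v|\le\eta\|v\|/\|w\|$.
Since $\eta\le1/8$, the last term of \eqref{eq:DG} has norm at most $3\eta M^2\|v\|$.
By Lemma~\ref{lem:sigma},
\[
\ip{D_wG\,v}v\ge(\sigma-4\eta M^2)\|v\|^2=\frac\sigma2\|v\|^2,\qquad\|D_wG\|\le(1+4\eta)M^2\le2M^2 .
\]
This argument used no property of $F$ other than \eqref{eq:radius}.
For general $Q$, apply it to $\check F(\xi)=F(p+Q^{-1/2}\xi)$ and to the map $\check G$ formed from $\check F$ by \eqref{eq:blend} with the same $r$.
We have $G(p,w)=Q^{1/2}\check G(0,Q^{1/2}w)$. The lower bound then follows from $Q\ge I$, and the upper bound from $Q\le\kappa I$.
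\end{proof}

From now on $G(q,w)$ denotes the map obtained by applying Definition~\ref{def:G} to \emph{each storage element separately}, with $F=H_\nu$, $p=q^\nu$, increments $w^\nu=(w_1^\nu,\dots,w_s^\nu)$, and its own $r_\nu$ and $\lambda_\nu$.
Summing over $\nu$ shows that \eqref{eq:chain} and Lemma~\ref{lem:mono} hold for this map, with $F=H$ and the same constants.

\subsection{The scheme and its power balance}

Consider a step from $t_0$ to $t_f=t_0+h$ with initial value $x_0=(q_0,\zeta_0)$, and let $t_i=t_0+\gamma_ih$.
The unknowns are $x_i=(q_i,\zeta_i)$ and $\dot x_i=(\dot q_i,\dot\zeta_i)$ for $i=1,\dots,s$.
With $w=(h\dot q_1,\dots,h\dot q_s)$, the scheme is
\begin{subequations}\label{eq:scheme}
\begin{align}
&(x_i,\dot x_i)\text{ is feasible at time }t_i,\label{eq:s1}\\
&\nabla H(q_i)=G_i(q_0,w),\label{eq:s2}\\
&\zeta_i=\zeta_0+h\sum_j\alpha_{ij}\dot\zeta_j,\label{eq:s3}\\
&x_f=x_0+h\sum_j\beta_j\dot x_j .\label{eq:s4}
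\end{align}
\end{subequations}
We write $z_i,u_i,y_i,W_i$ for the values of $z,u,y,W$ at $(t_i,x_i)$.
By \eqref{eq:s1}, the stage flows and efforts lie in the fiber at $x_i$ of the Dirac structure of \cite[Theorem~3]{MehM19}, exactly as for collocation.

Recovering a state from an averaged gradient, as in \eqref{eq:s2}, is familiar from schemes in entropy variables \cite{LefMR02,AndF24}.
If all $\lambda_\nu$ are replaced by $1$ and the system is an ordinary differential equation, then \eqref{eq:scheme} becomes the method of \cite{GieKT24} with Gaussian quadrature.

\begin{theorem}[discrete power balance]\label{thm:pbe}
For every pHDAE and every $h>0$, each solution of \eqref{eq:scheme} satisfies
\begin{equation}\label{eq:dpbe}
\mc H(x_f)-\mc H(x_0)=h\sum_{i=1}^s\beta_i\bigg(y_i^Tu_i-\bmat{z_i\\u_i}^TW_i\bmat{z_i\\u_i}\bigg)\le h\sum_{i=1}^s\beta_iy_i^Tu_i .
\end{equation}
If $H$ is quadratic with invertible Hessian, then \eqref{eq:scheme} is Gauss-Legendre collocation.
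\end{theorem}
\begin{proof}
By \eqref{eq:chain} and \eqref{eq:s2}, each storage element has the exact balance
\[
H_\nu(q_f^\nu)-H_\nu(q_0^\nu)=h\sum_i\beta_i\nabla H_\nu(q_i^\nu)^T\dot q_i^\nu .
\]
Adding these and the increment of $a^T\zeta$, we obtain $\mc H(x_f)-\mc H(x_0)=h\sum_i\beta_i\nabla\mc H(x_i)^T\dot x_i$.
Now \eqref{eq:pbe} gives \eqref{eq:dpbe}.

If $H$ is quadratic, then $G=\Gc$, and $\nabla H$ is a polynomial of degree at most $s$ along the collocation path.
By \eqref{eq:repro}, $G_i(q_0,w)=\nabla H(q_0+\sum_j\alpha_{ij}w_j)$.
Since $\nabla H$ is injective, \eqref{eq:s2} is equivalent to $q_i=q_0+h\sum_j\alpha_{ij}\dot q_j$.
\end{proof}

In view of the comment after \eqref{eq:split}, Theorem~\ref{thm:pbe} contains the result of \cite[Section~3.3]{MehM19}, including indefinite and degenerate quadratic Hamiltonians.
Like that result, it does not assert that a step exists.

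\subsection{Solvability for every step size}

\begin{theorem}[unconditional solvability]\label{thm:solv}
Consider a monotone pHDAE with strongly convex storage. Let $s\ge1$, the step $[t_0,t_0+h]\subseteq[0,T]$ and $x_0\in\R^n$ be arbitrary.
\begin{enumerate}
\item[(i)] All solutions of \eqref{eq:scheme} have the same $q_i$, $\dot q_i$ and $q_f$.
\item[(ii)] If the pHDAE is maximal monotone and $E=\bmat{E_1&0}$, so that $\dot\zeta$ does not occur in \eqref{eq:state}, then \eqref{eq:scheme} has a solution.
\end{enumerate}
\end{theorem}
\begin{proof}
Define a relation between tuples by
\[
\mc B:=\{(w,-g):\ (g_i,-w_i/h)\in\mc A_{t_i}\text{ for }i=1,\dots,s\}.
\]
It is a product of $s$ monotone relations, so it is monotone for $\ip\cdot\cdot$.
Every solution of \eqref{eq:scheme} satisfies
\begin{equation}\label{eq:incl}
0\in G(q_0,w)+\mc B(w).
\end{equation}
For two solutions of \eqref{eq:incl} we get $\ip{G(q_0,w)-G(q_0,w')}{w-w'}\le0$, and \eqref{eq:mono} yields $w=w'$.
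Then $q_i$ and $q_f$ are determined by \eqref{eq:s2} and \eqref{eq:s4}. This proves (i).

Each factor of $\mc B$ is the image of $\mc A_{t_i}$ under the bijection $(e,f)\mapsto(-hf,-e)$, which preserves maximal monotonicity.
Applying (M1) to the factors and then to their product shows that $\mc B$ is maximal monotone.
By Lemma~\ref{lem:mono} and (M2), \eqref{eq:incl} has a solution $w$.
By the definition of $\mc A_{t_i}$, there are feasible pairs with $\nabla H(q_i)=G_i(q_0,w)$ and $h\dot q_i=w_i$.
Their components $\dot\zeta_i$ can be changed freely.
Since $(\alpha_{ij})$ is invertible by Lemma~\ref{lem:sigma}, we can choose them so that \eqref{eq:s3} holds.
\end{proof}

No upper bound on the Hessian is needed, and $x_0$ need not be consistent.
The variables $\zeta_i$ cannot be unique in general, since underdetermined systems are allowed.

\begin{remark}[computing a step]
In case (ii), assume also $\nabla^2H\le\kappa I$, and put $\vartheta=\eta/(M\kappa)^2$.
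By (M1) and Lemma~\ref{lem:mono}, the forward-backward iteration
\[
w\mapsto(I+\vartheta\mc B)^{-1}\big(w-\vartheta G(q_0,w)\big)
\]
is a contraction with factor $(1-\vartheta\sigma+4\vartheta^2M^4\kappa^2)^{1/2}=(1-4\eta^2/\kappa^2)^{1/2}$.
It converges to the solution of \eqref{eq:incl} from every starting value, at a rate that depends only on $s$ and $\kappa$.
The resolvent splits into $s$ independent problems, which are linear in the setting of Proposition~\ref{prop:class}(ii).
\end{remark}

\subsection{Uniform convergence}

We now assume that
\begin{equation}\label{eq:hess}
I\le\nabla^2H_\nu\le\kappa I,\qquad\nabla^2H_\nu\text{ has Lipschitz constant }L_\nu,\qquad\nu=1,\dots,K.
\end{equation}
Since each element can be rescaled, $\kappa$ only has to bound the variation of the Hessian within one element.
Let $x(t)=(q(t),\zeta(t))$ be a solution on $[0,T]$, and put $e(t)=\nabla H(q(t))$.
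Monotonicity is needed only relative to this solution, and up to a constant $\omega\ge0$:
\begin{equation}\label{eq:oneside}
(e'-e(t))^T(v'-\dot q(t))\le\omega\,|e'-e(t)|^2\qquad\text{for all }t\text{ and all }(e',-v')\in\mc A_t .
\end{equation}
Monotone pHDAEs satisfy \eqref{eq:oneside} with $\omega=0$.
Systems $\dot q=(J(q)-R(q))\nabla H(q)+B(q)u(t)$ with Lipschitz coefficients satisfy it with $\omega=\sup_t\big(\operatorname{Lip}(J-R)|e(t)|+\operatorname{Lip}(B)|u(t)|\big)$.

Let $0=T_0<T_1<\dots$ be any grid on $[0,T]$, with largest step $h_{\max}$, and let $q^{[j]}$ be the numerical value of $q$ at $T_j$.

\begin{theorem}[uniform error estimate]\label{thm:conv}
There are $c,C>0$, depending only on $s$ and $\kappa$, with the following property.
Assume \eqref{eq:hess} and \eqref{eq:oneside}, let $q,e\in W^{k+1,1}(0,T)$ for an integer $1\le k\le s$, and put
\[
\Lambda:=\omega+\max_{\nu,t}L_\nu|\dot q^\nu(t)|,\qquad
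V_k:=\int_0^T\big(|q^{(k+1)}|+|e^{(k+1)}|\big)\td t .
\]
If $h_{\max}\Lambda\le c$, then every numerical solution produced by \eqref{eq:scheme} satisfies
\begin{equation}\label{eq:error}
\max_j|q^{[j]}-q(T_j)|\le C\exp(C\Lambda T)\Big(|q^{[0]}-q(0)|+V_k\,h_{\max}^k\Big).
\end{equation}
The same bound holds for the stage errors $|q_i-q(t_i)|$ and $h|\dot q_i-\dot q(t_i)|$ in every step.
\end{theorem}

The proof combines the local stability argument of B-convergence theory \cite{FraSU85} with the relative energy method \cite{Daf79}.
The link between them is the exact identity \eqref{eq:relid}.
The error is never assumed to be small in any single element, and this is why $K$ does not enter.

\begin{proof}
The letter $C$ denotes constants that depend only on $s$ and $\kappa$, and $c\le1$ is reduced finitely many times.
Consider one step $[t_0,t_f]$, with numerical quantities $q_0$, $w$, $q_f$ and $g=G(q_0,w)$. Define
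\[
\hat q_0=q(t_0),\qquad\hat w_i=h\dot q(t_i),\qquad\hat q_f=\hat q_0+\sum_i\beta_i\hat w_i,\qquad\hat g=\Gc(\hat q_0,\hat w),
\]
and
\[
\delta_0=q_0-\hat q_0,\quad\delta w=w-\hat w,\quad
d=h^k\int_{t_0}^{t_f}\big(|q^{(k+1)}|+|e^{(k+1)}|\big)\td t,\quad\Theta=|\delta_0|+d .
\]

\emph{Step 1: consistency.}
On the step, $\dot q$ differs from its Taylor polynomial of degree $k-1$ by at most $d/h$, and interpolation at the nodes reproduces this polynomial.
After integration we get
\[
\Big|\hat q_0+\sum_i\phi_i^{\mathrm c}(\tau)\hat w_i-q(t_0+\tau h)\Big|\le Cd,\qquad0\le\tau\le1 .
\]
Hence $\hat g_i$ differs from $\beta_i^{-1}\int_0^1\ell_i(\tau)e(t_0+\tau h)\td\tau$ by at most $Cd$.
Also, $e$ differs by at most $d$ from its Taylor polynomial of degree $k\le s$, to which \eqref{eq:repro} applies.
With $\rho_i:=\hat g_i-e(t_i)$, this gives
\begin{equation}\label{eq:cons}
\|\rho\|+|\hat q_f-q(t_f)|\le Cd .
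\end{equation}

\emph{Step 2: the stages.}
Put $c_1=\varrho_0\eta/(M\sqrt\kappa)$. By \eqref{eq:blend} and \eqref{eq:rlow},
\begin{equation}\label{eq:lam}
\lambda_\nu(p,v)=1\quad\text{for every $p$, whenever }L_\nu\|v\|\le c_1 .
\end{equation}
For small $c$ we have, for all $\nu$,
\begin{equation}\label{eq:what}
L_\nu\|\hat w^\nu\|\le Ch\Lambda\le c_1/2 .
\end{equation}
Thus $G(q_0,\hat w)=\Gc(q_0,\hat w)$, which differs from $\hat g$ by at most $M\kappa|\delta_0|$.
With $\varepsilon_i:=g_i-e(t_i)$ it follows that
\[
\varepsilon=G(q_0,w)-G(q_0,\hat w)+\xi,\qquad\|\xi\|\le C\Theta .
\]
Since $(g_i,-w_i/h)\in\mc A_{t_i}$, condition \eqref{eq:oneside} gives
\begin{equation}\label{eq:stagemono}
\varepsilon_i^T\delta w_i\le h\omega|\varepsilon_i|^2,\qquad i=1,\dots,s .
\end{equation}
By Lemma~\ref{lem:mono},
\[
\frac\sigma2\|\delta w\|^2\le\ip{\varepsilon-\xi}{\delta w}\le h\omega\|\varepsilon\|^2+C\Theta\|\delta w\|,
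\qquad\|\varepsilon\|\le2M^2\kappa\|\delta w\|+C\Theta .
\]
As $h\omega\le c$, for small $c$ these inequalities imply
\begin{equation}\label{eq:stage}
\|\delta w\|+\|\varepsilon\|+|q_f-\hat q_f|\le C\Theta .
\end{equation}

\emph{Step 3: relative energy.}
Let $\rel p{\hat p}:=H(p)-H(\hat p)-\nabla H(\hat p)^T(p-\hat p)$. This quantity lies between $\frac12|p-\hat p|^2$ and $\frac\kappa2|p-\hat p|^2$.
Let $g'$ be the derivative of $\Gc$ at $(\hat q_0,\hat w)$ in the direction $(\delta_0,\delta w)$.
Differentiating the chain rule \eqref{eq:chain} for $\Gc$ in this direction gives
\[
\nabla H(\hat q_f)^T(q_f-\hat q_f)-\nabla H(\hat q_0)^T\delta_0=(g',\hat w)_\beta+(\hat g,\delta w)_\beta .
\]
We subtract this equation and $H(\hat q_f)-H(\hat q_0)=(\hat g,\hat w)_\beta$ from $H(q_f)-H(q_0)=(g,w)_\beta$. The result is
\begin{equation}\label{eq:relid}
\rel{q_f}{\hat q_f}-\rel{q_0}{\hat q_0}=(g-\hat g,\delta w)_\beta+(g-\hat g-g',\hat w)_\beta .
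\end{equation}
Since $g-\hat g=\varepsilon-\rho$, the first term on the right is at most $(\varepsilon,\delta w)_\beta+Cd\,\Theta$.

We estimate the second term element by element, writing
\[
(g-\hat g-g')^\nu=\big(\Gc(q_0,w)-\hat g-g'\big)^\nu+(1-\lambda_\nu)\big(\Gp(q_0,w)-\Gc(q_0,w)\big)^\nu .
\]
By Taylor's formula for $\nabla H_\nu$ under the integral \eqref{eq:path}, the first part has norm at most $CL_\nu(|\delta_0^\nu|^2+\|\delta w^\nu\|^2)$.
By \eqref{eq:lam}, the second part vanishes unless $L_\nu\|w^\nu\|>c_1$.
In that case \eqref{eq:what} gives $\|w^\nu\|\le2\|\delta w^\nu\|$, so the norm of the second part is at most
\[
2M^2\kappa\|w^\nu\|\le2M^2\kappa c_1^{-1}L_\nu\|w^\nu\|^2\le CL_\nu\|\delta w^\nu\|^2 .
\]
Using \eqref{eq:what} and \eqref{eq:stage}, we conclude that
\[
|(g-\hat g-g',\hat w)_\beta|\le C\sum_\nu L_\nu\|\hat w^\nu\|\big(|\delta_0^\nu|^2+\|\delta w^\nu\|^2\big)\le Ch\Lambda\Theta^2 .
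\]

\emph{Step 4: error propagation.}
By \eqref{eq:cons} and \eqref{eq:stage},
\[
\rel{q_f}{q(t_f)}-\rel{q_f}{\hat q_f}=\rel{\hat q_f}{q(t_f)}+(\nabla H(\hat q_f)-e(t_f))^T(q_f-\hat q_f)\le Cd\,\Theta .
\]
Put $\mc E_0=\rel{q_0}{q(t_0)}^{1/2}$ and $\mc E_f=\rel{q_f}{q(t_f)}^{1/2}$. We have shown that
\begin{equation}\label{eq:rec}
\mc E_f^2\le\mc E_0^2+(\varepsilon,\delta w)_\beta+Ch\Lambda\Theta^2+Cd\,\Theta .
\end{equation}
By \eqref{eq:stagemono} and \eqref{eq:stage}, $(\varepsilon,\delta w)_\beta\le Ch\Lambda\Theta^2$.
Since $\Theta\le\sqrt2\,\mc E_0+d$ and $h\Lambda\le1$, it follows that
\[
\mc E_f\le(1+Ch\Lambda)\mc E_0+Cd .
\]
The sum of the numbers $d$ over all steps is at most $V_kh_{\max}^k$, so iteration gives \eqref{eq:error}.
The bounds for the stages follow from \eqref{eq:stage} and $|q_i-q(t_i)|\le|\varepsilon_i|$.
\end{proof}

\begin{remark}[resistive variables]
In the setting of Proposition~\ref{prop:class}(i) with $R=R(t)$, put $\delta z_i=z_i-z(t_i,x(t_i))$.
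By \eqref{eq:gap}, $-(\varepsilon,\delta w)_\beta=h\sum_i\beta_i\,\delta z_i^TR(t_i)\delta z_i$.
Summation of \eqref{eq:rec} shows that the sum of these terms over all steps is bounded by the square of the right-hand side of \eqref{eq:error}, with a larger $C$.
\end{remark}

If the constants may depend on $H$, then the global bounds in \eqref{eq:hess} can be dropped. This covers, for example, quartic and exponential energies that satisfy \eqref{eq:convex}.

\begin{corollary}\label{cor:local}
Let $H\in C^3$ satisfy \eqref{eq:convex}, let $1\le k\le s$ and let $b>0$.
There are $h_*,C_*>0$, depending only on $s,H,b,T$, such that the following holds for every monotone pHDAE with this storage.
If a solution has $q,e\in W^{k+1,1}(0,T)$ and $|q|,|\dot q|,V_k\le b$, if $q^{[0]}=q(0)$ and if $h_{\max}\le h_*$, then every numerical solution satisfies $\max_j|q^{[j]}-q(T_j)|\le C_*h_{\max}^k$.
\end{corollary}
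\begin{proof}
Consider a step with $h\le1$ and $|\delta_0|\le1$.
Since $\omega=0$, the bound $\|\delta w\|\le C\Theta$ in Step~2 uses only \eqref{eq:mono}, which holds globally, and the estimate of $\xi$.
The latter needs an upper bound for the Hessians and a lower bound for the radii only on a ball determined by $s$ and $b$.
So, for $h$ below a threshold depending on $s,H,b$, the norm $\|w\|$ is bounded in terms of $s,H,b$.
Consequently all points and paths in the proof of Theorem~\ref{thm:conv} lie in a ball determined by $s,H,b$.
Choose $\kappa$ and $L_\nu$ so that \eqref{eq:hess} and \eqref{eq:rlow} hold on this ball.
For small $h$, the recursion of Step~4 then holds in every step with $|\delta_0|\le1$.
Finally choose $h_*$ so small that the right-hand side of \eqref{eq:error} is at most $1$. By induction, $|\delta_0|\le1$ in all steps.
\end{proof}

\subsection{The case of index at most one}

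On a fixed smooth system of index at most one, the scheme has the classical order of Gauss-Legendre collocation.
Convexity is not required here. The proof adapts the standard argument for collocation and its energy-preserving variants \cite{Hai10,CohH11}.

\begin{theorem}[superconvergence]\label{thm:super}
Let $H\in C^\infty$, and let $\nabla^2H$ be invertible along a solution on $[0,T]$.
Assume that, near the graph of this solution, \eqref{eq:state} is equivalent to $\dot q=f(t,q)$, $\zeta=f_{\mathrm a}(t,q)$, with $f,f_{\mathrm a}\in C^\infty$.
Then, for small $h_{\max}$, the scheme has a solution with $q^{[0]}=q(0)$ and $\max_j|q^{[j]}-q(T_j)|=\mc O(h_{\max}^{2s})$.
If the pHDAE is monotone with strongly convex storage, all numerical solutions with $q^{[0]}=q(0)$ have these storage variables.
\end{theorem}
\begin{proof}
All estimates below are uniform for $t_0\in[0,T]$ and $q_0$ in a small ball of fixed radius around $q(t_0)$.
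Using a local inverse of $\nabla H$, write $f(t,q)=Y(t,\nabla H(q))$ with $Y$ smooth.
For bounded $\dot q_i$ and small $h$ all $\lambda_\nu$ equal $1$, and the stage equations reduce to
\[
\dot q_i=Y\big(t_i,\Gc_i(q_0,(h\dot q_j)_j)\big).
\]
The right-hand side maps a fixed ball into itself and has Lipschitz constant $\mc O(h)$, so there is a bounded solution.
We complete it by $\zeta_i=f_{\mathrm a}(t_i,q_i)$ and \eqref{eq:s3}.

Let $\tilde q(t)$ be its collocation path, as a function on $[t_0,t_f]$.
Let $\Pi$ be the $L^2$ projection onto the polynomials of degree less than $s$ on this interval, and let $\mc I$ be interpolation at the nodes.
The $\ell_i$ are orthogonal with squared norms $\beta_i$. Hence $\tilde g:=\Pi\nabla H(\tilde q)$ satisfies $\tilde g(t_i)=\Gc_i$, and
\[
\dot{\tilde q}=\mc I\,Y(\cdot,\tilde g).
\]
The operators $\Pi$ and $\mc I$ are bounded on each $C^j[t_0,t_f]$, uniformly in $h\le1$, as one sees by subtracting a Taylor polynomial and rescaling.
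By induction on $j$, all derivatives of $\tilde q$ and $\tilde g$ are therefore bounded uniformly in $h$.

Let $\Psi(t)$ be the Jacobian, at $\tilde q(t)$, of the flow of $f$ from $t$ to $t_f$.
By the nonlinear variation of constants formula, the local error equals
\[
\int_{t_0}^{t_f}\Psi\,\big(\dot{\tilde q}-Y(t,\tilde g)\big)\td t+\int_{t_0}^{t_f}\Psi\,\big(Y(t,\tilde g)-Y(t,\nabla H(\tilde q))\big)\td t .
\]
The first integrand has bounded derivatives and vanishes at the Gauss nodes, so its integral is $\mc O(h^{2s+1})$.
The second integrand has the form $Z(t)(\Pi-I)\nabla H(\tilde q)$, where the matrix $Z$ has bounded derivatives.
By orthogonality, we may subtract from $Z$ its Taylor polynomial of degree $s-1$.
Both factors are then $\mc O(h^s)$, so this integral is $\mc O(h^{2s+1})$ too.
Propagating the local errors with the exact flow gives the global bound, which also keeps $q_0$ in the required balls.
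The last assertion is Theorem~\ref{thm:solv}(i).
\end{proof}

\section{Examples}\label{sec:ex}

\subsection{A nonlinear transmission line}

Consider a line of $\bar n$ cells of length $\Delta=1/\bar n$, with charge densities $c_j$, flux densities $\varphi_j$ and energy
\[
\mc H=\Delta\sum_{j=1}^{\bar n}\big(F_C(c_j)+F_L(\varphi_j)\big).
\]
We assume that $F_C''$ and $F_L''$ take values in $[1,\kappa]$ and have Lipschitz constant $L$.
The voltages and currents are $U_j=F_C'(c_j)$ and $I_j=F_L'(\varphi_j)$.
A generator with voltage $u(t)$ and resistance $R_G(t)\ge0$ feeds a load with conductance $Y_R(t)\ge0$:
\begin{align*}
\Delta\,\dot c_j&=I_{j-1}-I_j,&0&=u-U_1-R_GI_0,\\
\Delta\,\dot\varphi_j&=U_j-U_{j+1},&0&=I_{\bar n}-Y_RU_{\bar n+1},
\end{align*}
for $j=1,\dots,\bar n$.
This is a pHDAE with $\zeta=(I_0,U_{\bar n+1})$, whose effort $z$ lists all voltages and currents.
It has index one while $R_G$ and $Y_R$ are positive, and index two on intervals where one of them vanishes.
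A feasible pair is obtained from $U_1=u$, $I_{\bar n}=0$ and $\zeta=0$.
Hence the system is maximal monotone by Proposition~\ref{prop:class}(ii), and Theorem~\ref{thm:solv} applies.

With the storage variables $\sqrt\Delta\,c_j$ and $\sqrt\Delta\,\varphi_j$, condition \eqref{eq:hess} holds with $L_\nu=L/\sqrt\Delta$, and $|q|$ is the discrete $L^2$ norm.
The mesh size cancels in
\[
\Lambda=L\max_{j,t}\max\{|\dot c_j(t)|,|\dot\varphi_j(t)|\}.
\]
For any family of solutions with bounded $\Lambda$ and $V_s$, Theorem~\ref{thm:conv} thus gives an error $\mc O(h_{\max}^s)$, uniformly in $\Delta$, $R_G$ and $Y_R$.
No relation between $h_{\max}$ and $\Delta$ is required, and the grid need not contain the times at which the index changes.

\subsection{Sharpness of the uniform order}

A unit capacitor connected to an ideal voltage source is described by
\[
\dot q=\zeta,\qquad0=-q+u,\qquad H(q)=\tfrac12q^2 .
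\]
Here the scheme is Gauss-Legendre collocation, and we recover its classical order reduction \cite{HaiW96}.
Let $u(t)=t^{s+1}$ and $\pi(\tau)=\prod_i(\tau-\gamma_i)$.
On a step, the error of the collocation polynomial vanishes at the nodes and has leading term $-h^{s+1}\tau^{s+1}$.
It therefore equals $(b-h^{s+1}\tau)\pi(\tau)$ for some number $b$.
Since $\pi(0)=(-1)^s\pi(1)\ne0$, the errors at the two ends satisfy
\[
\delta_f=(-1)^s\delta_0-\pi(1)h^{s+1}.
\]
On a grid with alternating steps $h$ and $h/2$, each pair of steps adds $-\pi(1)((-1)^s+2^{-s-1})h^{s+1}$ to the error.
After $2T/(3h)$ pairs the error is a nonzero multiple of $Th^s$.
So the order $s$ in Theorem~\ref{thm:conv} cannot be raised, even for polynomial solutions.

\subsection{Loss of uniqueness without the power path}

Consider the lossless nonlinear oscillator
\begin{equation}\label{eq:LC}
\dot q^1=\sinh q^2+u^1,\qquad\dot q^2=-\sinh q^1+u^2,\qquad H=\cosh q^1+\cosh q^2,
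\end{equation}
where the superscripts label the two elements. It satisfies all assumptions of Theorem~\ref{thm:solv}.
If $G$ is replaced by $\Gc$ and the input is a polynomial of degree less than $s$, then \eqref{eq:scheme} becomes energy-preserving collocation \cite{Hai10}, which here coincides with the method of \cite{GieKT24}.

\begin{proposition}\label{prop:nonunique}
Let $s$ be even. For every sufficiently small $h>0$ there are an initial value and a polynomial input of degree less than $s$, both depending on $h$, for which the stage equations of \eqref{eq:LC} with $\Gc$ in place of $G$ have at least two solutions.
\end{proposition}
\begin{proof}
Take $q_0=(0,\mu)$ with $\mu>0$. The stage equations read $\Phi(w)=(hu(t_i))_i$, where
\[
\Phi(w^1,w^2)=\big(w^1-h\Gc(\mu,w^2),\ w^2+h\Gc(0,w^1)\big)
\]
and $\Gc$ is formed with $F=\cosh$.
The values $u(t_i)$ are arbitrary, so it suffices to show that $\Phi$ is not injective.
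We have $\det D\Phi=\det(I+h^2D_1D_2)$, with $D_1=D_w\Gc(0,w^1)$ and $D_2=D_w\Gc(\mu,w^2)$.

At $w=0$ this determinant equals $|\det(I+\mathrm ih\sqrt{\cosh\mu}\,A^{\mathrm c})|^2$.
It is positive, since the eigenvalues of $A^{\mathrm c}$ have positive real part by Lemma~\ref{lem:sigma}.

At the point with $w^1_j=\mu$ and $w^2_j=-\mu$ for all $j$, the two paths are $\mu\tau$ and $\mu(1-\tau)$.
As $\mu\to\infty$, the integrals defining $D_1$ and $D_2$ concentrate at $\tau=1$ and $\tau=0$, respectively.
Using $\phi_j^{\mathrm c}(1)=\beta_j$ and $\phi^{\mathrm c}_j(\tau)=\ell_j(0)\tau+\mc O(\tau^2)$, we get
\[
(D_1)_{ij}=\frac{\exp\mu}{2\mu}\Big(\frac{\ell_i(1)\beta_j}{\beta_i}+o(1)\Big),\qquad
(D_2)_{ij}=\frac{\exp\mu}{2\mu^2}\Big(\frac{\ell_i(0)\ell_j(0)}{\beta_i}+o(1)\Big).
\]
The product of the two limit matrices has rank at most one and trace
\[
\sum_{i=1}^s\frac{\ell_i(0)\ell_i(1)}{\beta_i}=\sum_{k=0}^{s-1}(-1)^k(2k+1)=-s .
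\]
Here both sums are the value at $(0,1)$ of the reproducing kernel of the polynomials of degree less than $s$, computed in the Lagrange and in the Legendre basis.
With $h^2=8\mu^3\exp(-2\mu)/s$, the determinant therefore tends to $1-2=-1$.
Every sufficiently small $h$ is of this form with $\mu$ large.
Thus $\det D\Phi$ takes both signs.
An injective continuous map of $\R^{2s}$ into itself has the same local degree at all points, so $\Phi$ is not injective.
\end{proof}

\section{Conclusions and future works}

\subsection{Conclusions}

We have extended the exact power balance of Gauss-Legendre collocation for pHDAEs to general Hamiltonians by changing only the equation that defines the storage variables at the stages.
For maximal monotone systems that are strongly convex in their differential variables, the resulting scheme is solvable for every step size, with unique storage variables.
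Under the Hessian bounds \eqref{eq:hess}, it approximates the storage variables of smooth solutions with the sharp uniform order $s$, independently of stiffness, index and dimension.
The order $2s$ is retained on smooth semi-explicit systems of index at most one with invertible Hessian.

\subsection{Future works}

The results assume that the integrals \eqref{eq:path} are evaluated exactly.
This is possible in closed form for polynomial Hamiltonians, while the effect of quadrature in other cases remains to be studied.
The constants $\sigma$, $\eta$ and $\varrho_0$ have not been optimized and become very small as $s$ grows, so a practical implementation calls for a less conservative blending.
We have not estimated the error of the variables $\zeta$ at the grid points, where, as for Gauss-Legendre collocation, the algebraic constraints need not hold exactly.
Unconditional solvability for degenerate convex energies, and uniform estimates for state-dependent constraints that violate \eqref{eq:oneside}, are also left open.

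\begin{thebibliography}{99}

\bibitem{AndF24} B.~D. Andrews and P.~E. Farrell. Enforcing conservation laws and dissipation inequalities numerically via auxiliary variables. arXiv:2407.11904, 2024.

\bibitem{BauC17} H.~H. Bauschke and P.~L. Combettes. \emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}. Springer, 2nd edition, 2017.

\bibitem{CamS23} M.~K. Camlibel and A.~J. van der Schaft. Port-Hamiltonian systems theory and monotonicity. \emph{SIAM J. Control Optim.}, 61, 2023.

\bibitem{CelH17} E.~Celledoni and E.~H. H{\o}iseth. Energy-preserving and passivity-consistent numerical discretization of port-Hamiltonian systems. arXiv:1706.08621, 2017.

\bibitem{CohH11} D.~Cohen and E.~Hairer. Linear energy-preserving integrators for Poisson systems. \emph{BIT}, 51:91--101, 2011.

\bibitem{CroHS83} M.~Crouzeix, W.~H. Hundsdorfer, and M.~N. Spijker. On the existence of solutions to the algebraic equations in implicit Runge-Kutta methods. \emph{BIT}, 23:84--91, 1983.

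\bibitem{Daf79} C.~M. Dafermos. The second law of thermodynamics and stability. \emph{Arch. Rational Mech. Anal.}, 70:167--179, 1979.

\bibitem{EggHS21} H.~Egger, O.~Habrich, and V.~Shashkov. On the energy stable approximation of Hamiltonian and gradient systems. \emph{Comput. Methods Appl. Math.}, 21:335--349, 2021.

\bibitem{EhrRRS18} M.~J. Ehrhardt, E.~S. Riis, T.~Ringholm, and C.-B. Sch\"onlieb. A geometric integration approach to smooth optimisation: foundations of the discrete gradient method. arXiv:1805.06444, 2018.

\bibitem{FraSU85} R.~Frank, J.~Schneid, and C.~W. Ueberhuber. Order results for implicit Runge-Kutta methods applied to stiff systems. \emph{SIAM J. Numer. Anal.}, 22:515--534, 1985.

\bibitem{GieKT24} J.~Giesselmann, A.~Karsai, and T.~Tscherpel. Energy-consistent Petrov-Galerkin time discretization of port-Hamiltonian systems. arXiv:2404.12480, 2024.

\bibitem{Hai10} E.~Hairer. Energy-preserving variant of collocation methods. \emph{J. Numer. Anal. Ind. Appl. Math.}, 5:73--84, 2010.

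\bibitem{HaiW96} E.~Hairer and G.~Wanner. \emph{Solving Ordinary Differential Equations II}. Springer, 2nd edition, 1996.

\bibitem{HarM97} S.~Hart and D.~Monderer. Potentials and weighted values of nonatomic games. \emph{Math. Oper. Res.}, 22:619--630, 1997.

\bibitem{KinMS25} P.~L. Kinon, R.~Morandin, and P.~Schulze. Discrete gradient methods for port-Hamiltonian differential-algebraic equations. arXiv:2505.18810, 2025.

\bibitem{KotL19} P.~Kotyczka and L.~Lef\`evre. Discrete-time port-Hamiltonian systems: a definition based on symplectic integration. \emph{Systems Control Lett.}, 133:104530, 2019.

\bibitem{LauMMS26} L.~Lautwein, N.~Marheineke, H.~Noren Myhr, and K.~Sch\"afers. Fourth-order energy-consistent average vector field discrete gradient methods for dissipative Hamiltonian systems. arXiv:2609.24692, 2026.

\bibitem{LefMR02} P.~G. LeFloch, J.-M. Mercier, and C.~Rohde. Fully discrete, entropy conservative schemes of arbitrary order. \emph{SIAM J. Numer. Anal.}, 40:1968--1992, 2002.

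\bibitem{MehM19} V.~Mehrmann and R.~Morandin. Structure-preserving discretization for port-Hamiltonian descriptor systems. arXiv:1903.10451, 2019.

\bibitem{MiyB16} Y.~Miyatake and J.~C. Butcher. A characterization of energy-preserving methods and the construction of parallel integrators for Hamiltonian systems. arXiv:1505.02537, 2015.

\bibitem{Mor24} R.~Morandin. \emph{Modeling and Numerical Treatment of Port-Hamiltonian Descriptor Systems}. Doctoral thesis, TU Berlin, 2024.

\bibitem{Owe72} G.~Owen. Multilinear extensions of games. \emph{Management Sci.}, 18:64--79, 1972.

\bibitem{Sch23} P.~Schulze. Structure-preserving time discretization of port-Hamiltonian systems via discrete gradient pairs. arXiv:2311.00403, 2023.

\bibitem{ShaBS26} A.~Sharma, A.~Bartel, and M.~Schaller. A generalized scalar auxiliary variable method for structure-preserving and efficient integration of nonlinear port-Hamiltonian DAEs. arXiv:2609.05246, 2026.

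\end{thebibliography}

\end{document}
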